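# Selection for noise and the edge of learning in large Gaussian games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learners sometimes abandon a good strategy for a worse one. In certain small games, evolution is known to favor such noise. Does this advantage survive when one learning rule must serve many different and complex interactions, and how much noise then evolves? We answer both questions for introspection dynamics in random games with a fixed number $n\ge2$ of players, as the number of strategies tends to infinity. Payoffs are Gaussian, independent across outcomes, and have correlation $0<\Gamma<1$ across players. We first prove a sharp threshold in the players' payoff sensitivities. Above it, play is almost always at a pure Nash equilibrium; below it, almost never. Above the threshold, noise acts as bargaining power. We then let sensitivity evolve by rare mutations of small, fixed size, and we compute the endpoint in closed form. Under the Fermi rule, the endpoint is the learning threshold itself whenever $\Gamma\le5/8$, and for every $\Gamma$ once groups are large. Under Gaussian perception errors, it is the threshold for all $n$ and $\Gamma$. In these cases, selection makes learners as noisy as they can be without destroying equilibrium play.

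## Introduction

The same person bargains with a landlord, divides tasks with colleagues, and makes plans with friends. Each interaction has its own rules and a great many options. The strategies have to be learned separately, but the mechanism that learns them is shared. If evolution has shaped this mechanism, it has done so through its average performance across interactions.

A central feature of a learning mechanism is its *payoff sensitivity* $\beta$. Learners with a large $\beta$ rarely switch to an inferior strategy, whereas learners with a small $\beta$ often do. Couto, Santos and Hilbe [1] treated $\beta$ as a heritable trait. They found that it grows without bound in most prisoner's dilemmas, but that it can stop at a finite value or branch in snowdrift and stag-hunt games. Noise pays there because an erratic player upsets the equilibria that the player dislikes. Their analysis concerns one two-strategy game at a time, and they name heterogeneous environments and asymmetric games as open directions.

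Here we ask two questions. First, who gains when learners with different sensitivities meet in a typical complex game? Second, which sensitivity evolves when fitness is an average over such games? We use a standard model of complex interactions, in which payoffs are Gaussian random variables [2, 3]. We assume that the players' payoffs are positively but imperfectly correlated, and we let the number of strategies grow. The resulting learning process is not reversible, so its stationary distribution is not given by a Gibbs formula. Nevertheless, its payoffs can be determined to leading order.

We find that the players' noise levels resemble demands in a negotiation. If the demands are compatible, play settles on equilibria that favor the noisier learners. If they are not, equilibrium play collapses and everybody loses. As a result, very sensitive populations are always invaded by somewhat noisier mutants, although sensitivity has no cost. For an explicit and wide range of parameters, this process ends only at the point of collapse.

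## Model and results

As in Ref. [1], there are two timescales. Learning is fast and reaches its stationary distribution in each game. Evolution is slow and acts on the resulting payoffs, averaged over games. All proofs are in the **Supporting Information** (SI).

### The short-run dynamics

There are $n\ge2$ players with $m$ strategies each. A profile $a\in\{1,\dots,m\}^n$ yields a payoff vector $u(a)\in\mathbb R^n$. These vectors are independent, centered Gaussians. Their covariance matrix $\Sigma$ has diagonal entries $1$ and off-diagonal entries $\Gamma\in(0,1)$. Each game is thus asymmetric, but all roles are statistically alike. Throughout, $n$ and $\Gamma$ are fixed and $m\to\infty$.

Players learn by introspection dynamics [4, 5]. In each step, a random player $i$ considers a random alternative strategy. If switching would change that player's payoff by $\Delta$, the player switches with probability $\phi(\beta_i\Delta)$. For now, $\phi(z)=1/(1+e^{-z})$ is the Fermi function. Let $\mu$ be the stationary distribution of this process. Player $i$'s payoff, averaged over games, is

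$$\Pi_i=\mathbb E\sum_a\mu(a)\,u_i(a).$$

The natural unit of payoff is $b=\sqrt{2\log m}$, roughly the value of a best response to a random profile. We define the *scaled sensitivity* $\kappa_i=2\beta_i/b$ and the *noise level* $\lambda_i=1/\kappa_i$. We also put

$$I(x)=x^{\mathsf T}\Sigma^{-1}x,\qquad \Omega=\{x:\ x_i\ge1\text{ for all }i,\ I(x)\le n\},\qquad \sigma=\sqrt{1+(n-1)\Gamma}.$$

About $m^{n-I(x)}$ profiles have payoffs near $bx$. Hence $\Omega$ describes the payoffs available in equilibrium. Its best equal split gives $\sigma$ to each player. Finally, let

$$D(x)=\min_i\kappa_i(x_i-1),\qquad \Psi=\max_{x\in\Omega}\big[1+D(x)-I(x)\big],\tag{1}$$

where players with $\kappa_i=\infty$ are left out of the minimum. By strict concavity, the maximum is attained at a single point $X$. When all $\kappa_i>0$, we write $Y$ for the unique maximizer of $D$ on $\Omega$. This point depends only on the ratios of the sensitivities.

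**Theorem 1.** *Let $m\to\infty$, and let each scaled sensitivity converge to a limit $\kappa_i\in[0,\infty]$. In (a)–(c), assume that at least one limit is finite.*

*(a) If $\Psi<0$, the fraction of time spent at pure Nash equilibria tends to $0$ in probability, and $\Pi/b\to0$.*

*(b) If $\Psi>0$, this fraction tends to $1$ in probability, and $\Pi/b\to X$.*

*(c) If $\Psi=0$, then $\Pi/b=\rho_mX+o(1)$ for some numbers $\rho_m\in[0,1]$.*

*(d) If all scaled sensitivities diverge and their ratios have finite positive limits, then $\Pi/b\to Y$.*

The intuition is a count. There are about $m^{n-I(x)}$ equilibria with payoffs near $bx$. While players are searching, they enter each of them at a rate of about $m^{-n}$. They leave when the player most prone to a mistake makes one, at a rate of about $m^{-1-D(x)}$. The time spent at these equilibria, relative to the time spent searching, is therefore $m^{1+D(x)-I(x)}$.

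Theorem 1 answers our first question. When learning succeeds, a noisier player never earns less to leading order: $\lambda_i\ge\lambda_j$ implies $X_i\ge X_j$. Among players with sufficiently similar sensitivities, we even have

$$X_i=1+\lambda_iD(X)$$

(SI Section 2). The surplus above $b$ is then *divided in proportion to the players' noise levels*. If $I(X)=n$, this is Kalai's proportional bargaining solution [6], with noise levels as weights.

Now suppose that everybody has the same scaled sensitivity $\kappa$, and put $s=\sqrt{1-\sigma^2/n}$. Then $\Psi$ changes sign at the *learning threshold*

$$\kappa_c=\begin{cases}(n-1)/(\sigma-1)&\text{if }\sigma\le 2n/(n+1),\\ 2n(1+s)/\sigma^2&\text{otherwise.}\end{cases}\tag{2}$$

Below the threshold, the scaled payoff is zero. Above it, the scaled payoff is

$$x(\kappa)=\min\{\sigma,\ \kappa\sigma^2/(2n)\}.\tag{3}$$

This payoff reaches the efficient value $\sigma$ at $\kappa_f=2n/\sigma$. It never decreases in $\kappa$, so noise brings no collective benefit at this order.

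### The long-run dynamics

We examine the evolution of sensitivity in three ways. First, we compare nearby types. Second, we consider the invasion fitness of a rare mutant, which is its payoff among $n-1$ residents minus the residents' payoff among themselves. Third, we follow a population of $N$ individuals in which rare mutations move the trait between neighboring points of the grid $(1+\eta)^j-1$, $j=0,1,2,\dots$ (see **Materials and Methods**).

All three approaches single out the same value,

$$\kappa^*=\max\big\{\kappa_c,\ \min\{\kappa_f,\kappa_s\}\big\},\qquad \kappa_s=\frac{2n(n-1)}{(n-2)\sigma^2}.\tag{4}$$

For $n=2$, fractions with denominator $n-2$ are read as $\infty$.

**Theorem 2.** *Fix $n\ge2$ and $0<\Gamma<1$.*

*(a) Direction of selection. For every $\varepsilon>0$ there is an $\eta_0>0$ such that the following holds for each $\eta\in(0,\eta_0)$, some $c>0$, and all large $m$. Take any two types whose scaled sensitivities satisfy $1+\eta\le\kappa'/\kappa\le1+\eta_0$. If $\kappa\ge\kappa^*+\varepsilon$, an individual earns at least $cb$ more with $\kappa$ than with $\kappa'$, whichever of the two types its co-players have. If $\kappa_c+\varepsilon\le\kappa\le\kappa^*-\varepsilon$, it earns at least $cb$ less.*

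*(b) Stability. There are resident values $\kappa_m^*\to\kappa^*$ such that, for every $\varepsilon>0$ and all large $m$, every mutant $\kappa\ge0$ with $|\kappa-\kappa^*|\ge\varepsilon$ has negative invasion fitness.*

*(c) Long-run outcome. Fix $\varepsilon>0$, then a sufficiently small $\eta$ for which $\kappa_c$ is not a grid point, and then a sufficiently large $N$. As $m\to\infty$, the long-run fraction of time that the population spends within $\varepsilon$ of $\kappa^*$ tends to one. This holds from any initial trait, including $\beta=0$.*

Part (a) places no upper bound on $\kappa$. For a fixed large number of strategies, it therefore rules out a runaway towards infinite sensitivity by such steps. Instead, the evolved sensitivity is $\beta^*\approx\kappa^*\sqrt{(\log m)/2}$. Comparing Eqs. (2) and (4) shows when this endpoint is critical.

**Corollary.** *We have $\kappa^*=\kappa_c$ if and only if $\Gamma\le\Gamma_n$, where*

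$$\Gamma_2=\frac79,\qquad\Gamma_3=\frac58,\qquad\Gamma_n=1-\frac{n}{(n-1)(n-2)^2}\quad(n\ge4).$$

In this range, each small increase in noise buys a larger share of the surplus, right up to the point at which the surplus disappears. For stronger correlations, evolution stops earlier. With two or three players it stops at $\kappa_f$, where further noise would begin to reduce efficiency. With four or more players it stops at $\kappa_s$.

### Beyond small groups

A single learner has less influence in a larger group, and Ref. [1] raises the possibility that the advantage of noise fades with group size. In the present environment, its consequences instead become more severe. The residents in Theorem 2(b) earn the scaled payoff

$$x^*=x(\kappa^*)=\min\Big\{\sigma,\ \max\Big\{1+s,\ \frac{n-1}{n-2}\Big\}\Big\}.$$

For $n\le3$, this equals the efficient payoff $\sigma$. However, $x^*$ is always below $2$, and it tends to $1+\sqrt{1-\Gamma}$ as $n$ grows. A population of very sensitive learners would earn $\sigma\sim\sqrt{\Gamma n}$. Large groups thus lose almost all of the attainable payoff to noise. The table gives values for $\Gamma=1/2$.

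| Group size $n$ | 2 | 3 | 10 | 100 |
|---|---|---|---|---|
| Evolved sensitivity $\kappa^*=\kappa_c$ | 4.45 | 4.83 | 6.08 | 6.75 |
| Payoff $x^*$ | 1.22 | 1.41 | 1.67 | 1.70 |
| Attainable payoff $\sigma$ | 1.22 | 1.41 | 2.35 | 7.11 |

### Beyond the Fermi function

Now let $\phi:\mathbb R\to(0,1]$ be any nondecreasing function such that, for some $p\ge1$,

$$-\log\phi(-z)\sim z^p\quad\text{as }z\to\infty.\tag{5}$$

We define the scaled sensitivity as $\kappa_i=\beta_ib/(\log m)^{1/p}$. For $p=1$, this agrees with our earlier definition.

**Theorem 3.** *If $p=1$, Theorems 1 and 2 hold unchanged. If $p\ge2$, they hold with $Y$ in place of $X$, with $\max_\Omega D^p-(n-1)$ in place of $\Psi$, and with*

$$\kappa^*=\kappa_c=\frac{(n-1)^{1/p}}{\sigma-1}\qquad\text{for all }n\ge2\text{ and }0<\Gamma<1.$$

For $p\ge2$, the game among learners is a version of Nash's demand game [7]. Player $i$ demands the surplus $(n-1)^{1/p}\lambda_i$. Learning succeeds if some point of $\Omega$ exceeds all demands, and it fails if no point meets them.

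As an example, suppose players switch whenever the alternative looks better, but perceive payoff differences with a Gaussian error. Then $p=2$, and $\lambda_i$ is the standard deviation of the error. Its evolved value is

$$\lambda^*=\frac{\sqrt{1+(n-1)\Gamma}-1}{\sqrt{n-1}}.$$

This value does not depend on $m$. Evolution maintains perception errors of the same order as the standard deviation of the payoffs.

## Discussion

Models of learning usually take the amount of noise as given. In large Gaussian games with partly aligned interests, we have derived it from selection alone. A learner's noise determines how good an equilibrium must be for that learner to stay in it. Noisier learners are harder to satisfy, and so play spends its time at equilibria that favor them. Since everybody has the same incentive, noise often accumulates until the learners' demands are only just compatible.

The idea that learning noise can evolve for its effect on equilibrium selection is due to Couto, Santos and Hilbe [1], who relate it to the red-king effect [8]. Earlier simulations let noise and strategies co-evolve on lattices [9]. Our results show that the effect governs the average over a whole ensemble of many-strategy games, for every group size, and they determine where it leads.

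The closest precedent for a critical endpoint is the work of Lesmana, Feng, Chen and Lai [10]. They study reinforcement learners on a spin glass and repeatedly replace the least fit agent. Using simulations and approximate theory, they find that exploration rates organize near a phase boundary, which improves collective rewards. In our model, criticality is proved, and it arises from a conflict over shares that can be very costly to the group.

Our short-run theorem also has several relatives. Galla and Farmer [3] mapped the stability of deterministic learning in Gaussian games. Rigorous work on random games has examined whether better or best responses reach an equilibrium [11–13]. To our knowledge, the threshold and payoffs under persistent, player-specific noise have not been determined before. The balance between the number and the depth of equilibria follows the logic of the random energy model [14] and of trap models [15]. Connections between logit mistakes and egalitarian bargaining were found for coordination games by Hwang, Lim, Neary and Newton [16].

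The results have limits. They are asymptotic in $m$, and convergence may be slow. They assume that learning has time to become stationary. They concern mutations of small but fixed size, and do not establish an exact singular point at finite $m$. Below the learning threshold, selection among nearby types vanishes at leading order; Theorem 2(c) shows that a finite population spends a negligible share of the long run there, but gives no time for leaving it. Symmetric games, non-Gaussian payoffs and $\Gamma\le0$ remain open.

## Materials and Methods

**Evolutionary process.** An individual's fitness is its payoff $\Pi$, averaged over random groups from a population of size $N$. In each step, two random individuals compete. If their fitnesses are $W$ and $W'$, the first replaces the second with probability $1/(1+e^{-w(W-W')})$, and is otherwise replaced by it. The constant $w>0$ is arbitrary. This is the competition rule of Ref. [1], applied to expected payoffs.

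A mutation moves the trait one grid point up or down with equal probability; moves below zero are discarded. We work in the rare-mutation model [17], in which each mutant fixes or disappears before the next one arises. The resident trait is then a birth–death chain whose transition probabilities are proportional to fixation probabilities.

**Theoretical analysis.** The main difficulty in Theorem 1 is to show that no rare part of the game attracts more traffic than the intuitive count suggests. We show that the learning process forgets its initial state after examining only $m^{o(1)}$ profiles on average, even if this takes a very long time. Each newly examined profile has an independent Gaussian payoff vector. This bounds the stationary distribution by a Gaussian integral, uniformly in the sensitivities.

## Supporting Information

### 1. The stationary distribution

In this section, $\phi$ satisfies Eq. (5) with any $p\ge1$. We put $L=\log m$ and $\gamma=n/\sigma^2-1>0$. Positive constants $c,C$ may change from line to line, but do not depend on $m$ or on the sensitivities. "With high probability" means with probability tending to one. Writing $\bar x$ for the mean of the coordinates of $x$, the Cauchy–Schwarz inequality gives

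$$I(x)\ge x_i^2,\qquad I(x)\ge(1+\gamma)\bar x^2.\tag{S1}$$

An *$i$-line* is a set of $m$ profiles that agree outside coordinate $i$. Distinct profiles on a common line are *neighbors*. We allow players to propose their current strategy, which does not change $\mu$. For neighbors on an $i$-line, the transition probability is then

$$P(a,a')=\frac{\phi\big(\beta_i(u_i(a')-u_i(a))\big)}{nm}.$$

Every improving move thus has probability at least $c/m$. Let $q(a)=1-P(a,a)$.

Let $Q$ be the upper tail of the standard normal distribution. Define $\Theta$ by $mQ(\Theta)=L^2$, so that $\Theta/b\to1$. The *level* of a profile is $v(a)=\min_iu_i(a)$. A profile is *deep* if $v(a)>\Theta$, and *shallow* otherwise. Our reference set is $G=\{a:u_1(a)\le0\}$.

#### A. Typical games

Let $\mathcal E$ be the event that the following two properties hold.

**(E1)** For all $i\ne j$ and $\theta\in[-\infty,\Theta]$, every $i$-line has at most $4mQ(\theta)$ profiles with $u_i\ge\theta$. It has at least $cmQ(\theta)$ profiles with $u_i>\theta$ and $u_j\le\Gamma\theta^+-1$.

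**(E2)** Let $\ell,\ell'$ be distinct $1$-lines that differ only in coordinate $j$. For at least $cm$ strategies of player 1, the corresponding profiles $a\in\ell$ and $a'\in\ell'$ satisfy $a\notin G$, $a'\in G$ and $u_j(a')>u_j(a)$.

We claim that $\mathbb P(\mathcal E^c)\le e^{-cL^2}$ for large $m$. In (E1), negative $\theta$ reduces to $\theta=0$. Define $\theta_k$ by $Q(\theta_k)=2^{-k}$, $k\ge1$. Consecutive values differ by less than $1$. For $\theta\in[\theta_k,\theta_{k+1})$, the first set in (E1) is contained in $\{u_i\ge\theta_k\}$. The second contains

$$\{\theta_{k+1}<u_i\le\theta_{k+2},\ \ u_j-\Gamma u_i\le-3\}.$$

This event has probability $c2^{-k}$, because $u_j-\Gamma u_i$ is independent of $u_i$. All these counts, and those in (E2), are binomial with mean at least $cL^2$. There are polynomially many of them, so Chernoff's bound proves the claim.

#### B. Mixing and escape

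Let $K$ be the transition matrix of the process observed only at its visits to $G$. Its stationary distribution is $\mu(\cdot\mid G)$.

**Lemma 1.** *On $\mathcal E$, the chain $K$ is within total variation distance $Ce^{-ct}$ of stationarity after $t$ steps. Moreover, $\mu(a)q(a)\ge cm^{-n}\mu(G)$ for every $a\notin G$.*

*Proof.* Take $\ell,\ell'$ as in (E2) and $a\in\ell\cap G$. Each strategy counted there gives a path of two improving moves that leaves $G$ and re-enters it in $\ell'$. Hence $K(a,\ell'\cap G)\ge c/m$. Also $K(a,a)\ge1/m$. Adjusting coordinates $2,\dots,n$ in turn gives

$$K^{n-1}(a,\ell\cap G)\ge cm^{1-n}\quad\text{for all }a\in G\text{ and all }1\text{-lines }\ell.\tag{S2}$$

From any point of $\ell\cap G$, each point of $\ell\setminus G$ is entered with probability at least $c/m$. By (E1), there are at least $cm$ such points. So the measures $K(a',\cdot)$, $a'\in\ell\cap G$, have a common lower bound of mass $c$. Summing over $\ell$ with (S2), all rows of $K^n$ have a common lower bound of mass $c$. Doeblin's argument gives the first claim.

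By stationarity, (S2) implies $\mu(\ell\cap G)\ge cm^{1-n}\mu(G)$. The flow into $a\in\ell\setminus G$ is at least $c/m$ times this, and it equals the outflow $\mu(a)q(a)$. ∎

For $a\notin G$, let $g(a)$ be the expected time spent at $a$ before hitting $G$, starting from $a$. Equivalently, $1/g(a)$ is the probability of hitting $G$ before being at $a$ again. Put $g=1$ on $G$. For a payoff vector $u$ of level $v$, define

$$H(u)=\begin{cases}e^{(v^+)^2/2}&\text{if }v\le\Theta,\\ m\big/\max_i\phi\big(-\beta_i(u_i-\Theta)\big)&\text{if }v>\Theta.\end{cases}$$

A *sojourn* is a maximal run of steps spent at one profile.

**Lemma 2.** *On $\mathcal E$, the following hold.*

*(i) Every profile satisfies $g(a)\le L^CH(u(a))$.*

*(ii) If $a$ is deep and has an improving move to a shallow profile, then $g(a)\le L^Cm$.*

*(iii) From any start, the number of sojourns at shallow profiles before hitting $G$ is stochastically at most $C\log L$ times a geometric variable of mean $L^C$.*

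*Proof.* Let $a\notin G$ be shallow, with level $v$. If $v>0$, call a move a *descent* when it leads to level at most $\Gamma v-1$. If $v\le0$, call it a descent when it leads into $G$. Let $d(a)$ be the probability of a descent in one step. Applying (E1) with $\theta=v^+$ to a player whose payoff is $v$ gives $d(a)\ge cQ(v^+)$. (If $v\le0$, this player is not player 1, and we take $j=1$.)

We claim that $q(a)\le Cd(a)$. This is clear if $v\le0$. If $v>0$, write $\phi=\int_0^1\mathbf 1\{\phi>y\}\,dy$. For each $y$, player $i$ accepts the alternatives whose payoff lies in an upper half-line, with some endpoint $\theta$. If $\theta\le v$, then (E1) shows that a fraction at least $c$ of these moves are descents. If $\theta>v$, there are at most $4mQ(v)$ of them. Hence $q(a)\le Cd(a)+CQ(v)\le Cd(a)$.

A departure from a shallow profile outside $G$ is therefore a descent with probability at least $c$. Since $\Gamma<1$ and $v\le b$, at most $C\log L$ consecutive descents lead to $G$, without returning to a profile already left. This has probability at least $L^{-C}$, which proves (iii). Requiring the first descent to occur at once gives $1/g(a)\ge L^{-C}Q(v^+)$. This proves (i) for shallow profiles.

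Now let $a$ be deep. By (E1) with $\theta=\Theta$, each player $i$ has an alternative that is shallow and pays that player more than $\Theta$. The move has probability at least $\phi(-\beta_i(u_i(a)-\Theta))/(nm)$. Following it by descents proves (i). The same argument, starting with the given improving move, proves (ii). ∎

#### C. An upper bound

Below, $u$ without an argument denotes a single Gaussian vector with covariance $\Sigma$. Since $v\le\bar u$ and $\bar u$ has variance $1/(1+\gamma)$,

$$\mathbb P(u\text{ deep})\le m^{-1-\gamma+o(1)},\qquad \mathbb E\big[e^{v^2/2};\,v>\delta b\big]\le Cm^{-\gamma\delta^2}\quad(\delta>0).\tag{S3}$$

**Lemma 3.** *Uniformly in the sensitivities and in measurable sets $A\subset\mathbb R^n$,*

$$\mathbb E\left[\frac{\mu\{a:u(a)\in A\}}{\mu(G)};\ \mathcal E\right]\le m^{o(1)}\,\mathbb E[H(u);\,u\in A].\tag{S4}$$

*If we count only profiles with a deep neighbor, the bound improves by a factor $m^{-\gamma}$. If we count only deep non-equilibria without a deep neighbor, the left side is at most $m^{-\gamma+o(1)}$.*

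*Proof.* Let $T=\lceil L^2\rceil$. Run the process from a fixed profile until its $(T+1)$-th visit to $G$. Let $V(a)$ be the time spent at $a$ before then. Let $R$ be the set of *examined* profiles, consisting of the initial profile and all proposed ones. We write $\mathbf P$ and $\mathbf E$ for probabilities and expectations given the game.

*Step 1: Reduction to $R$.* After the first visit to $a$, there are at most $T+1$ stretches between visits to $G$. Hence

$$\mathbf EV(a)\le(T+1)\,g(a)\,\mathbf P(a\in R).$$

The ratio $\mu(a)/\mu(G)$ is the expected time at $a$ during one excursion from $G$ started in $\mu(\cdot\mid G)$. From any start, this expected time is at most $g(a)$. By Lemma 1, the $T$-th excursion starts within distance $e^{-cL^2}$ of that distribution. On $\mathcal E$, we obtain

$$\frac{\mu(a)}{\mu(G)}\le L^Cg(a)\big(\mathbf P(a\in R)+e^{-cL^2}\big).\tag{S5}$$

We may draw each payoff vector at the moment its profile is first examined. It is then independent of the past. For every function $h\ge0$, this gives

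$$\mathbb E\sum_{a\in R}h(u(a))=\mathbb E|R|\cdot\mathbb Eh(u).\tag{S6}$$

*Step 2: The size of $R$.* At most $nm$ profiles can be proposed from any one profile. Therefore

$$|R|\le1+\sum_a\min\{V(a),nm\}.$$

Fix $\delta\in(0,1)$, and split the sum on $\mathcal E$ into three parts.

- Profiles in $G$ contribute at most $T$.
- Profiles outside $G$ with $v\le\delta b$ receive at most $L^C$ sojourns in expectation, by Lemma 2(iii). Each has mean length $1/q(a)\le g(a)\le L^Cm^{\delta^2}$.
- A profile with $v>\delta b$ contributes at most $L^C\min\{H,m\}\,\mathbf P(a\in R)$ in expectation. Here $\min\{H,m\}\le L^Ce^{v^2/2}$, because $m=L^2/Q(\Theta)$.

The event $\mathcal E^c$ contributes at most $m^ne^{-cL^2}$ to $\mathbb E|R|$. Applying (S6) and (S3) to the third part, we find

$$\mathbb E|R|\le L^Cm^{\delta^2}+L^Cm^{-\gamma\delta^2}\,\mathbb E|R|.$$

The last coefficient tends to zero, and $\mathbb E|R|\le m^n$ is finite. As $\delta$ is arbitrary, $\mathbb E|R|=m^{o(1)}$. Together with (S5), (S6) and Lemma 2(i), this proves (S4). The final assertion of the lemma follows in the same way from Lemma 2(ii) and (S3).

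*Step 3: Deep neighbors.* Let $J$ be the number of deep profiles in $R$. By Lemma 2(iii), at most $L^C$ shallow profiles are visited, outside an event of probability $e^{-cL^2}$. Off that event, $|R|\mathbf 1\{J\ge1\}\le L^CmJ$. Thus (S6) and (S3) give

$$\mathbb E[|R|;\,J\ge1]\le m^{-\gamma+o(1)}.$$

Consider the moment at which a profile $a$ is first examined. If no deep profile has been examined before, the conditional probability that $a$ has a deep neighbor is at most $nm\,\mathbb P(u\text{ deep})$, independently of $u(a)$. The expected number of all other first examinations is at most $\mathbb E[|R|;J\ge1]$. So the left side of (S6), restricted to profiles with a deep neighbor, is at most $m^{-\gamma+o(1)}\mathbb Eh(u)$. Inserting this into (S5) completes the proof. ∎

#### D. A lower bound

Let $D_m$ denote the function $D$ formed with the scaled sensitivities at the given $m$.

**Lemma 4.** *Fix $x$ with all $x_i>1$ and $I(x)<n$. Suppose $D_m(x)^p\ge I(x)-1$ for large $m$. Then, with high probability,*

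$$1/\mu(G)\ge m^{(1-o(1))(1+D_m(x)^p)-I(x)}.$$

*Proof.* The number of profiles with $u(a)\ge bx$ in every coordinate is binomial, with mean at least $m^{n-I(x)-o(1)}$. Call such a profile *isolated* if, for each $i$, all other profiles on its $i$-line have $u_i\le b$. Isolation fails with conditional probability at most $nmQ(b)\to0$. By Chebyshev's and Markov's inequalities, there are at least $m^{n-I(x)-o(1)}$ isolated profiles with high probability.

By (E1), an $i$-line has at most $L^Cm^{1-z^2}$ profiles with $u_i\ge zb$, for each $z\in[0,1]$. Group the alternatives to an isolated profile by $u_i^+/b$, in intervals of length $1/L$. This gives

$$q(a)\le L^C\max_i\max_{0\le z\le1}m^{-z^2}\,\phi\big(-\kappa_iL^{1/p}(x_i-z)\big).$$

The hypothesis and (S1) imply $\kappa_i^p(x_i-1)^p\ge x_i^2-1\ge2(x_i-1)$. Therefore

$$z^2+\kappa_i^p(x_i-z)^p\ \ge\ z^2+\kappa_i^p(x_i-1)^p\,\frac{x_i-z}{x_i-1}\ \ge\ z^2+D_m(x)^p+2(1-z)\ \ge\ 1+D_m(x)^p.$$

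By Eq. (5), $q(a)\le m^{-(1-o(1))(1+D_m(x)^p)}$. Lemma 1 gives $\mu(a)/\mu(G)\ge cm^{-n}/q(a)$. Summing over isolated profiles proves the claim. ∎

#### E. Proof of Theorem 1

We prove the theorem for every $p\ge1$, with

$$f=1+D^p-I$$

as the objective in Eq. (1), provided that $f$ has a unique maximizer whenever $\Psi\ge0$. For $p=1$, this is automatic.

The point $Y$ is always unique. Indeed, replacing $x$ by $tx$ with $t>1$ increases $D$, so all maximizers of $D$ satisfy $I=n$. They form a convex set, and the surface $I=n$ contains no segment.

In cases (a)–(c), put $k=1$ and $F=f$. In case (d), let $k$ be the smallest scaled sensitivity, and let $F=D^p$, formed with the limits of $\kappa_i/k$. Write $M=\max_\Omega F$.

*Shallow profiles.* Here (S1) gives $H(u)\le\exp\big(I(u)/(2+2\gamma)\big)$. So for $\varepsilon\ge0$,

$$\mathbb E[H(u);\ u\text{ shallow},\ |u|\ge\varepsilon b]\le Cm^{-c\varepsilon^2}.$$

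By Lemma 3 and Markov's inequality, shallow profiles with $|u|\ge\varepsilon b$ have vanishing mass for each $\varepsilon>0$. All shallow profiles together have mass at most $m^\varepsilon\mu(G)$ with high probability.

*Deep profiles.* A union bound with the chi-squared tail shows that, with high probability, every profile has $I(u/b)\le n+L^{-1/2}$. Then $u/b$ is within distance $o(1)$ of $\Omega$ for all deep profiles. The density of $u/b$ at $x$ is $CL^{n/2}m^{-I(x)}$. Extend $F$ beyond $\Omega$ by using $(x_i-1)^+$. In the region just described, Eq. (5) gives

$$H(bx)\,m^{-I(x)}\le m^{k^p(F(x)+o(1))}.$$

For each closed set $B$ and each $\varepsilon>0$, Lemma 3 therefore yields, with high probability,

$$\mu\{a\text{ deep}:u(a)/b\in B\}\le\mu(G)\,m^{k^p(\max_{B\cap\Omega}F+\varepsilon)}.\tag{S7}$$

The maximum over an empty set is $-\infty$.

*Conclusion.* If $M<0$, the deep profiles have vanishing mass, so $u/b$ concentrates at $0$. By (E1), every pure equilibrium is deep.

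If $M=0$, (S7) shows that $u/b$ concentrates on $\{0,X\}$.

If $M>0$, we apply Lemma 4 at an interior point of $\Omega$ close to the maximizer. It gives $\mu(G)\le m^{-k^p(M-\varepsilon)}$ with high probability. Hence the shallow mass vanishes, and by (S7), $u/b$ concentrates at the maximizer. In case (b), the last two assertions of Lemma 3 also bound the mass of deep non-equilibria by $m^{-\gamma+2\varepsilon}+m^{-\gamma+\varepsilon}$ with high probability. This vanishes for small $\varepsilon$.

Finally, $\max_a|u(a)|/b$ has a bounded second moment. The concentration statements therefore imply the stated limits of $\Pi/b$. ∎

### 2. The limiting game among learners

In this section $p=1$. Note that $\Psi$ is nondecreasing in each $\kappa_i$.

#### A. Equal sensitivities

By uniqueness and symmetry, $X=x\mathbf 1$, where $x$ maximizes $1+\kappa(x-1)-nx^2/\sigma^2$ on $[1,\sigma]$. Thus $\Psi$ has the sign of $\kappa-\kappa_c$, where

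$$\kappa_c=\min_{1<x\le\sigma}\frac{nx^2/\sigma^2-1}{x-1}.$$

The minimum is attained at $x=\min\{\sigma,1+s\}$, and $\sigma\le1+s$ is equivalent to $\sigma\le2n/(n+1)$. This gives Eq. (2). Maximizing the quadratic gives Eq. (3) for $\kappa\ge\kappa_c$.

It also follows that $\kappa_c\ge\min\{\kappa_f,\kappa_s\}$ exactly when

$$1+s\ge\min\Big\{\sigma,\ \frac{n-1}{n-2}\Big\}.$$

For $n=2,3$, this reduces to $\sigma\le2n/(n+1)$. For $n\ge4$, it reduces to $s\ge1/(n-2)$, because $\sigma\le1+s$ implies $s\ge(n-1)/(n+1)\ge1/(n-2)$. Substituting $\sigma^2=1+(n-1)\Gamma$ proves the Corollary.

#### B. Unequal sensitivities

Let all $\kappa_i>0$. Eq. (1) is equivalent to maximizing $1+D-I(x)$ over pairs $(x,D)$ with $D\ge0$, $x\ge\mathbf 1+D\lambda$ and $I(x)\le n$. This is a strictly feasible convex program. If $\Psi\ge0$, its optimum has $D\ge I-1\ge\gamma>0$.

Put $\xi=\Sigma^{-1}x$. By the Karush–Kuhn–Tucker conditions, a feasible pair with $D>0$ is optimal if and only if

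$$\xi_i\ge0\quad\text{and}\quad\xi_i(x_i-1-D\lambda_i)=0\quad\text{for all }i,\tag{S8}$$

$$0<\lambda\cdot\xi\le\tfrac12,\quad\text{with }\lambda\cdot\xi=\tfrac12\text{ if }I(x)<n.\tag{S9}$$

Likewise, $Y$ is characterized by (S8) together with $\lambda\cdot\xi>0$ and $I=n$.

Condition (S8) implies that $x_i\ge x_j$ whenever $\lambda_i\ge\lambda_j$. If $\xi_j>0$, this holds because $x_j=1+D\lambda_j$. If $\xi_j=0$, it follows from

$$x_i=(1-\Gamma)\xi_i+\Gamma\sum_l\xi_l.\tag{S10}$$

**Lemma 5.** *For every $\varepsilon>0$ there is an $\eta_0>0$ with the following property. Let all sensitivities lie in $[\kappa,(1+\eta_0)\kappa]$. Then $Y_1$ is strictly decreasing in $\kappa_1$. The same holds for $X_1$ if $\kappa\ge\kappa^*+\varepsilon$, whereas $X_1$ is strictly increasing in $\kappa_1$ if $\kappa_c\le\kappa\le\kappa^*-\varepsilon$.*

*Proof.* Let $D_f$ be the positive root of $I(\mathbf 1+D\lambda)=n$, and let

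$$D_u=\frac{1/2-\lambda^{\mathsf T}\Sigma^{-1}\mathbf 1}{\lambda^{\mathsf T}\Sigma^{-1}\lambda}.$$

On the diagonal, where all sensitivities equal $\kappa$, we have $\lambda_1D_f=\sigma-1$ and $\lambda_1D_u=z-1$, with $z=\kappa\sigma^2/(2n)$. Both are positive for $\kappa\ge\kappa_c$. Near such a point, the vectors $\Sigma^{-1}(\mathbf 1+D\lambda)$, $D\ge0$, have positive entries. The optimality conditions then give

$$X=\mathbf 1+\min\{D_u,D_f\}\,\lambda,\qquad Y=\mathbf 1+D_f\lambda.\tag{S11}$$

The functions $D_u$ and $D_f$ are smooth and symmetric. On the diagonal, each partial derivative is therefore $1/n$ times the derivative along the diagonal. We obtain

$$\lambda_1\frac{\partial(\lambda_1D_f)}{\partial\lambda_1}=\frac{(n-1)(\sigma-1)}{n},\qquad \lambda_1\frac{\partial(\lambda_1D_u)}{\partial\lambda_1}=\frac{(n-2)z-(n-1)}{n}.$$

The first expression is positive. The second has the sign of $\kappa-\kappa_s$.

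If $\kappa>\kappa^*$, then either $\kappa>\kappa_f$ and only $D_f$ is relevant nearby, or $\kappa>\kappa_s$ and both derivatives are positive. If $\kappa_c\le\kappa<\kappa^*$, then only $D_u$ is relevant, and its expression is negative. Compactness gives a common $\eta_0$ on bounded ranges of $\kappa$.

Finally, multiplying $\lambda$ by a factor less than one leaves $D_f\lambda$ unchanged and increases $D_u\lambda$. Hence $X=Y$ near the diagonal for all large $\kappa$, and the same $\eta_0$ works there. ∎

**Lemma 6.** *Let players $2,\dots,n$ have sensitivity $\kappa^*$, and let $\kappa_1\in[0,\infty]$ differ from $\kappa^*$. Then $\Psi<0$ or $X_1<x^*$.*

*Proof.* Assume $\Psi\ge0$, so that $\kappa_1>0$ and $D>0$. Put $r=\kappa^*/\kappa_1$.

*Case 1: $r>1$ and $\kappa^*=\kappa_c$.* Lowering $\kappa_1$ from $\kappa_c$ does not increase $f$ anywhere. It strictly lowers $f$ at the only point where $f$ was zero. Thus $\Psi<0$, a contradiction.

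*Case 2: $r<1$ and $x^*=\sigma$.* Player 1 has the smallest payoff, so $X_1\le\bar X\le\sigma$ by (S1). Equality would force $X=\sigma\mathbf 1$. Then every $\xi_i$ would be positive, and (S8) would give $r=1$. Hence $X_1<\sigma$.

*Case 3: all remaining situations.* Either $r<1$ and $\kappa_s\le\kappa^*<\kappa_f$, or $r>1$ and $\kappa^*=\min\{\kappa_f,\kappa_s\}$. Put $z=\kappa^*\sigma^2/(2n)$ and $t=n/(n-1+r)$. In both situations, $x^*=z$ and

$$\big[(n-1)-(n-2)z\big](t-1)\le0.\tag{S12}$$

If $\xi_1=0$, then (S9) and (S10) give $X_1\le\Gamma\kappa^*/2<z$.

Otherwise $X_1=1+rd$, where $d=D/\kappa^*$. By (S1), (S8) and (S9),

$$\frac{n\bar X^2}{\sigma^2}\le\xi\cdot X=\xi\cdot\mathbf 1+D\,\lambda\cdot\xi\le\frac{n\bar X}{\sigma^2}+\frac D2.$$

Thus $\bar X(\bar X-1)\le dz$. Since $\bar X\ge1+d/t$, this gives $d\le t(zt-1)$. Using $rt=n-(n-1)t$, we conclude that

$$\begin{aligned}X_1-1&\le\big(n-(n-1)t\big)(zt-1)\\&=z-1+\big[(n-1)-(n-2)z\big](t-1)-(n-1)z(t-1)^2.\end{aligned}$$

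By (S12) and $t\ne1$, this is less than $z-1$. ∎

### 3. Proof of Theorem 2

**Part (a).** Take $\eta_0$ from Lemma 5. Suppose the claim fails. Then there is a sequence with $m\to\infty$ along which the claimed advantage, divided by $b$, has a nonpositive upper limit. Pass to a subsequence on which the group composition is fixed, $\kappa'/\kappa$ converges, and $\kappa$ converges, possibly to infinity. All limiting sensitivities exceed $\kappa_c$, so Theorem 1(b) or (d) applies. By Lemma 5, the limiting advantage is strictly positive, a contradiction.

**Part (b).** If $\kappa^*>\kappa_c$, take $\kappa_m^*=\kappa^*$. Otherwise, let $\kappa_m^*$ decrease to $\kappa_c$ sufficiently slowly. By Theorem 1(b) and a diagonal argument, the residents' scaled payoff tends to $x^*$.

Any sequence of mutants at distance at least $\varepsilon$ from $\kappa^*$ has a subsequence that converges in $[0,\infty]$. Along it, Theorem 1 and Lemma 6 show that the mutant's scaled payoff has upper limit less than $x^*$. This proves the claim.

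**Part (c).** Consider neighboring grid points $\kappa<\kappa'$. Let $\pi(k)$ and $\pi'(k)$ be the payoffs of the two types when $k$ co-players have type $\kappa'$. Let $W_l$ and $W'_l$ be their fitnesses when the population contains $l$ individuals of type $\kappa'$.

The stationary weights $\nu$ of the two grid points are in the ratio of the two fixation probabilities. The standard birth–death formula gives $\nu(\kappa')/\nu(\kappa)=e^{w\Lambda}$, where

$$\Lambda=\sum_{l=1}^{N-1}(W'_l-W_l)=\frac Nn\sum_{k=0}^{n-1}\big[\pi'(k)-\pi(k)\big]-\big[\pi'(n-1)-\pi(0)\big].\tag{S13}$$

The second equality is familiar from multiplayer games [18]. It follows from

$$\sum_{l=0}^{N-1}\binom lk\binom{N-1-l}{n-1-k}=\binom Nn.$$

All payoffs are at most $Cb$ in absolute value. We distinguish four kinds of steps.

1. If $\kappa'<\kappa_c$, every group has $\Psi<0$. Hence $\Lambda=o(b)$.

2. Suppose $\kappa<\kappa_c<\kappa'$. By Theorem 1 and the continuity of (S11), each member of a group with $k$ players of type $\kappa'$ has scaled payoff $\rho_k\,x(\kappa_c)+O(\eta)+o(1)$. Here $\rho_k\in[0,1]$ may depend on $m$, with $\rho_0=0$ and $\rho_n=1$. The sum in (S13) telescopes, so that
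$$\Lambda/b=(N/n-1)\,x(\kappa_c)+O(N\eta)+o(1).$$
For small $\eta$ and $N\ge2n$, we get $\Lambda\ge cb$.

3. If $\kappa_c<\kappa\le\kappa^*-\varepsilon$, each difference $\pi'(k)-\pi(k)$ is at least $cb$, by Theorem 1(b) and Lemma 5. There are finitely many such steps. Hence $\Lambda\ge cb$ for large $N$.

4. If $\kappa\ge\kappa^*+\varepsilon/2$, then $\kappa'/\kappa$ lies between $1+\eta$ and $1+\eta(1+1/\kappa_c)$. For small $\eta$ and large $N$, part (a) gives $\Lambda\le-cb$, uniformly over all such steps.

By (1) and (2), grid points below $\kappa_c$ have vanishing weight relative to the first point above it. By (3), each point between $\kappa_c$ and $\kappa^*-\varepsilon$ has vanishing weight relative to its successor. By (4), the weights beyond $\kappa^*+\varepsilon$ decay geometrically, with a ratio tending to zero.

For large $m$, the irreducible chain is therefore positive recurrent, and its stationary distribution concentrates within $\varepsilon$ of $\kappa^*$. The ergodic theorem gives the statement about time averages. ∎

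### 4. Proof of Theorem 3

Sections 1–3 use no property of the Fermi function beyond monotonicity, positivity and Eq. (5). This settles the case $p=1$.

Let $p\ge2$, and suppose that $x$ maximizes $f=1+D^p-I$, with $f(x)\ge0$. Then $D^p\ge I-1>0$. We claim that $I(x)=n$. The right derivative of $f(tx)$ at $t=1$ is

$$pD^p\frac{x_i}{x_i-1}-2I\ \ge\ \frac{2(I-1)x_i}{x_i-1}-2I=\frac{2(I-x_i)}{x_i-1},$$

where $i$ is one of the players attaining the minimum in $D$. This is positive, because $I\ge x_i^2>x_i$. If $I(x)<n$, we could thus increase $f$ within $\Omega$, which proves the claim.

On the surface $I=n$, we have $f=D^p-(n-1)$. Hence, whenever $\max f\ge0$, the unique maximizer is $Y$ and $\max f=\max_\Omega D^p-(n-1)$. Whenever $\max f<0$, the latter quantity is negative too. Section 1E now gives the stated version of Theorem 1.

With equal sensitivities, $Y=\sigma\mathbf 1$, so the threshold is $\kappa_c=(n-1)^{1/p}/(\sigma-1)$ and $x^*=\sigma$. Lemma 5 shows that $Y_1$ is strictly decreasing in $\kappa_1$ near the diagonal. The proof of Lemma 6 applies with $\kappa^*=\kappa_c$, since Cases 1 and 2 cover all mutants and use only uniqueness, monotonicity, (S1) and (S8). Section 3 then applies with $Y$ in place of $X$, and steps of the third kind do not occur. ∎
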